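# Asymptotic Expansions of Semialgebraic Nonexpansive Iterations in ℝ^d, with an Application to Unsolvable Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fixed point iterations behave when no solution is assumed to exist, for semialgebraic data in finite dimension. Let $T$ be a semialgebraic self-mapping of $\mathbb R^d$ that is nonexpansive for some norm. We prove that
$$T^nx=P_0(n)+P_1(\log n)+P_2(\log\log n)+\cdots+O(1).$$
At most $d$ logarithms are nested, and each $P_j$ is a finite sum of rational powers with exponents in $(0,1]$ and vector coefficients independent of $x$. The same expansion describes every Mann iteration with nonsummable steps in $(0,1]$, with $n$ replaced by the sum of the steps. The bound $d$ is attained, and the remainder need not converge. For the relaxed extragradient method of Ceng and Wong, with semialgebraic data and parameters, no logarithm occurs: the iterates converge after subtraction of a sum of powers of $n$, whether or not a common solution exists. The theorem also reduces from $O(\log n)$ to $O(1)$ the error in the Bewley–Kohlberg approximation of the values of finite zero-sum stochastic games. Finally, we prove the cosmic convergence conjecture of Bauschke, Douglas and Moursi, which is false in general, for all mappings definable in an o-minimal structure.

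## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $\Pi_C$. For $A:C\to H$, write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ such that $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, Ceng, Wang and Yao [6] studied the system
$$
\begin{cases}\langle \mu_1B_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle \mu_2B_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}
$$
in the unknown $(x^*,y^*)\in C\times C$. The first components of its solutions are the fixed points of
$$G=\Pi_C(I-\mu_1B_1)\,\Pi_C(I-\mu_2B_2).$$

Suppose that $A_1,\dots,A_m,B_1,B_2$ are inverse strongly monotone with constants $a_1,\dots,a_m,b_1,b_2$, and that $0<\lambda_i<2a_i$ and $0<\mu_j<2b_j$. Let $S:C\to C$ be a $\kappa$-strict pseudocontraction and $Q:C\to C$ a $\rho$-contraction. To find a point of
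$$\Omega=\bigcap_{i=1}^m\mathrm{VI}(A_i,C)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(G),$$
Ceng and Wong [7] proposed the relaxed extragradient method
$$
\begin{cases}y_n=\alpha_nQx_n+(1-\alpha_n)\sum_{i=1}^m\eta_n^i\,\Pi_C(I-\lambda_iA_i)Gx_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)[\gamma_ny_n+(1-\gamma_n)Sy_n],\end{cases}\tag{1.2}
$$
where $x_1\in C$, the parameters lie in $[0,1]$, $\sum_i\eta_n^i=1$ and $\gamma_n\ge\kappa$.

**Theorem 1.1** (see [7]). *Assume that $\Omega\ne\emptyset$ and $\rho<1/2$. Let $\alpha_n,\beta_n,\eta_n^i\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\eta_n^i\to\eta^i\in(0,1)$. Let $\sup\gamma_n<1$ and $\gamma_{n+1}-\gamma_n\to0$. Then $\{x_n\}$ converges strongly to the point $\bar x=\Pi_\Omega Q\bar x$.*

One purpose of [7] was to dispense with the boundedness of $C$. On an unbounded set, however, even (1.1) alone may have no solution, and the hypothesis $\Omega\neq\emptyset$ can rarely be checked in advance. The convergence rates for semialgebraic and o-minimal operators of Borwein, Li and Tam [5] and of Liu and Lourenço [12] also presuppose a solution. We ask what the iterates do without this hypothesis.

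The general theory gives only the first-order term. Pazy [14] proved that $T^nx/n$ converges for every nonexpansive self-mapping $T$ of $H$. This limit can vanish although $T$ has no fixed point. Bauschke, Douglas and Moursi [1] conjectured that the direction $T^nx/\|T^nx\|$ of a fixed point free iteration still converges ("cosmic convergence"). Ryu [15] disproved this, already in finite dimension. For general norms even $T^nx/n$ may fail to converge [11]. It does converge for semialgebraic mappings by a theorem of Neyman [13], and for mappings definable in an o-minimal structure by Bolte, Gaubert and Vigeral [4].

Finer results are known for two special classes. Kohlberg [10] showed that a piecewise affine nonexpansive self-mapping of $\mathbb R^d$ has an invariant half-line, so that $T^nx=nc+O(1)$. The second class consists of the Shapley operators of stochastic games, which are nonexpansive for the maximum norm. Call a *Puiseux polynomial* any finite, possibly empty, sum
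$$P(t)=\sum_i c_it^{p_i},\qquad c_i\in\mathbb R^d,\quad p_i\in\mathbb Q\cap(0,1].$$

**Theorem 1.2** (see Bewley and Kohlberg [2]). *Let $V_n\in\mathbb R^d$ be the vector of total values of an $n$-stage zero-sum stochastic game with $d$ states and finitely many actions. There is a Puiseux polynomial $P$ such that $V_n=P(n)+O(\log n)$.*

A term of order $\log n$ can really occur, so powers of $n$ cannot give a bounded error. We identify what is missing. Put $\ell_0(t)=t$ and $\ell_{j+1}(t)=\log\ell_j(t)$. An *expansion of depth at most $k$* is a function
$$\Phi(t)=P_0(\ell_0(t))+P_1(\ell_1(t))+\cdots+P_k(\ell_k(t)),\tag{1.3}$$
defined for large $t$, where the $P_j$ are Puiseux polynomials. We consider the iteration
$$x_{n+1}=(1-\theta_n)x_n+\theta_nW(t_n,x_n),\qquad t_1=1,\quad t_{n+1}=t_n+\theta_n,\tag{1.4}$$
always with $\theta_n\in(0,1]$ and $\sum\theta_n=\infty$. It contains the Picard and Mann iterations as well as (1.2).

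Our main result, Theorem 3.1, assumes that $W$ is semialgebraic on $[1,\infty)\times\mathbb R^d$, is nonexpansive in $x$ for some norm, and has $W(t,0)$ bounded. It gives one expansion $\Phi$ such that $x_n=\Phi(t_n)+O(1)$ for all starting points and all steps. The results compare with earlier work as follows.

(i) For semialgebraic nonexpansive self-mappings of $\mathbb R^d$, we obtain every unbounded term of the orbit, whereas [4, 13, 14] give the linear term. The depth is at most $d$, and this bound is attained (Example 4.1).

(ii) For semialgebraic data and parameters in $\mathbb R^d$, the iterates of (1.2) satisfy $x_n=P(n)+\bar x+o(1)$ with no assumption on $\Omega$ (Theorem 3.2).

(iii) In Theorem 1.2 the error becomes $O(1)$ once iterated logarithms are admitted (Theorem 3.3). Every iterated logarithm occurs in some finite game (Example 4.2).

(iv) Cosmic convergence holds, in every norm on $\mathbb R^d$, for fixed point free nonexpansive mappings definable in an o-minimal structure (Theorem 3.4).

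The proof first removes the powers of $t$ by successive corrections. Seeking an approximate solution of the recursion among Puiseux series is the approach of [2], and our termination argument adapts the multiplicity count of the Newton–Puiseux algorithm. The next part is, to our knowledge, new. In the time $\log t$, the remainder is governed by another semialgebraic problem of the same kind. For autonomous problems, invariance under time shifts gives the graph of this problem one more direction of translation symmetry. There is room for only $d$ such directions, so the process stops.

## 2. PRELIMINARIES

From now on $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, which need not be semialgebraic, and $|\cdot|$ is the Euclidean norm. Nonexpansiveness refers to $\|\cdot\|$ unless stated otherwise.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is.

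**Lemma 2.1** (see [3, 8]).

(i) *A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, finite suprema and pointwise limits of semialgebraic families are semialgebraic.*

(ii) *A semialgebraic $f:(a,\infty)\to\mathbb R^d$ either vanishes for large $t$ or satisfies $f(t)=t^p(c+o(1))$ with $p\in\mathbb Q$ and $c\ne0$.*

(iii) *The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial.*

We call $p$ the *order* of $f$; it is $-\infty$ in the first case of (ii).

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A definable real function on $(a,\infty)$ is eventually $C^1$ and monotone, and its derivative is definable [8].

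By Wilkie's theorem [17], the structure generated by the exponential function is o-minimal. Let $\mathcal H$ be the class of germs at $+\infty$ of $\mathbb R^d$-valued functions definable in it. This class is closed under sums, differentiation, the substitution $t\mapsto\log t$, and the operations $f\mapsto g(t,f(t))$ with $g$ semialgebraic. Eventual monotonicity of the coordinates of $f$ and $f'$ gives the following.

**Lemma 2.2.** *Let $f\in\mathcal H$. If $f$ is bounded, then $\int^\infty\|f'\|<\infty$. If $\int^\infty\|f\|<\infty$, then $f(t)\to0$. If $f(t)=O(t)$, then $f'$ is bounded.*

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *dissipative* if
$$\|x-x'\|\le\|x-x'-\lambda(v-v')\|\qquad\text{for all }(x,v),(x',v')\in\Gamma,\ \lambda>0.\tag{2.1}$$
It is *m-dissipative* if, in addition, $x-v$ takes every value in $\mathbb R^d$ as $(x,v)$ runs over $\Gamma$. We recall two standard facts.

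**Lemma 2.3.**

(i) *If $T:\mathbb R^d\to\mathbb R^d$ is nonexpansive, then the graph of $T-I$ is m-dissipative.*

(ii) *An m-dissipative set $\Gamma$ is closed. For $\lambda\ge1$ and $z\in\mathbb R^d$ there is exactly one $(x,v)\in\Gamma$ with $x-\lambda v=z$, and $z\mapsto x$ is nonexpansive.*

*Proof.* (i) The triangle inequality gives (2.1), and Banach's theorem solves $2x-Tx=z$.

(ii) Uniqueness and nonexpansiveness follow from (2.1). Let $J_1$ be the mapping $z\mapsto x$ for $\lambda=1$. Then $\Gamma=\{(x,v):x=J_1(x-v)\}$, which is closed. For $\lambda\ge1$ the required $x$ is the fixed point of the contraction $x\mapsto J_1(z/\lambda+(1-1/\lambda)x)$. ∎

**Lemma 2.4** (cf. [18]). *Let $e_{n+1}\le(1-\delta_n)e_n+\varepsilon_n$, where $e_n,\varepsilon_n\ge0$, $\delta_n\in[0,1]$ and $\sum\varepsilon_n<\infty$. Then $\{e_n\}$ is bounded, and $e_n\to0$ if $\sum\delta_n=\infty$.*

## 3. ASYMPTOTIC EXPANSION THEOREM

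For $T:\mathbb R^d\to\mathbb R^d$, let $E_T$ be the subspace of those $c$ for which $T(x+hc)=Tx+hc$ for all $x\in\mathbb R^d$ and $h\in\mathbb R$.

**Theorem 3.1.** *Let $W:[1,\infty)\times\mathbb R^d\to\mathbb R^d$ be semialgebraic. Suppose that every $W(t,\cdot)$ is nonexpansive and that $W(t,0)$ is bounded as $t\to\infty$. Then there is a unique expansion $\Phi$, of depth at most $d+1$, such that every sequence generated by (1.4) satisfies*
$$x_n=\Phi(t_n)+O(1).$$
*Moreover, the following hold.*

(a) *If $W(t,\cdot)=T$ for all $t$, then $\Phi$ has depth at most $d-\dim E_T$. If $\mathrm{Fix}(T)\ne\emptyset$, then $\Phi=0$. If $\mathrm{Fix}(T)=\emptyset$, then $P_0\ne0$.*

(b) *If there is $b>0$ such that $W(t,\cdot)$ is $(1-b/t)$-Lipschitz for all large $t$, then $\Phi=P_0$. In this case $x_n-P_0(t_n)$ converges to a point independent of $x_1$ and $\{\theta_n\}$.*

*Proof.* A nonzero expansion tends to infinity in norm. This gives uniqueness.

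Call a family $\{\Gamma(t)\}_{t\ge1}$ of m-dissipative sets *admissible* if $\{(t,x,v):(x,v)\in\Gamma(t)\}$ is semialgebraic and some points $(x_t,v_t)\in\Gamma(t)$ stay bounded as $t\to\infty$. The graphs of $W(t,\cdot)-I$ form such a family. So does any single semialgebraic m-dissipative set, regarded as a constant family.

A *quasi-trajectory* of the family is a pair $\xi,v\in\mathcal H$ such that
$$(\xi(t),v(t))\in\Gamma(t)\ \text{ for large }t,\qquad \xi(t)=O(t),\qquad\int^\infty\|\xi'(t)-v(t)\|\,dt<\infty.\tag{3.1}$$
By Lemma 2.2, $v$ is then bounded. We shall construct a quasi-trajectory with the required expansion and compare it with $\{x_n\}$.

In Steps 1–4 we fix an admissible family. Let $J(t,z)$ be the first component of the point $(x,v)\in\Gamma(t)$ with $x-tv=z$. The mapping $J$ is semialgebraic and is nonexpansive in $z$. Since $J(t,x_t-tv_t)=x_t$, we have $J(t,0)=O(t)$. For a Puiseux polynomial $P$, put
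$$R^P_t(z)=J\big(t,\,P(t)-tP'(t)+z\big)-P(t).$$

**Step 1.** *If $t\mapsto R^P_t(0)$ has order $p\in(0,1]$, then there is $c\ne0$ such that, for $P^+=P+ct^p$, the order of $R^{P^+}_t(0)$ is less than $p$.*

For fixed $z$, the function $t^{-p}R^P_t(t^pz)$ is semialgebraic and bounded. Hence
$$K(z)=\lim_{t\to\infty}t^{-p}R_t^P(t^pz)\tag{3.2}$$
exists. The mapping $K$ is nonexpansive and $K(0)\ne0$. As $0\le1-p<1$, Banach's theorem gives $c$ with $c=K((1-p)c)$, and necessarily $c\ne0$. Then
$$R_t^{P^+}(0)=R^P_t\big((1-p)ct^p\big)-ct^p=o(t^p).$$

**Step 2.** *There is a Puiseux polynomial $P$ for which $R^P_t(0)$ is bounded as $t\to\infty$.*

Suppose not. Start from $P^0=0$, for which the order is at most $1$. Step 1 produces an infinite sequence
$$P^{k+1}=P^k+c_kt^{p_k},\qquad c_k\neq0,\qquad 1\ge p_0>p_1>\cdots>0,$$
together with the mappings $K_k$ of (3.2). Let $N_k$ be the least common denominator of $p_0,\dots,p_{k-1}$, with $N_0=1$. We shall prove that $p_k\in N_k^{-1}\mathbb Z$ for all large $k$. Then $N_k$ is eventually constant, which is impossible for a strictly decreasing sequence of positive exponents.

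Fix a coordinate $i$. By Lemma 2.1(iii) there is a nonzero polynomial $f$ with $f(t,z,J_i(t,z))=0$ identically. For $y=(z,u)\in\mathbb R^{d+1}$, put
$$f_k(t,y)=f\big(t,\;P^k(t)-t(P^k)'(t)+z,\;P^k_i(t)+u\big).$$
This is a nonzero polynomial in $y$. Its coefficients are finite linear combinations of powers $t^q$ with $q\in N_k^{-1}\mathbb Z$.

Let $o_k(j)\in N_k^{-1}\mathbb Z\cup\{-\infty\}$ be the highest exponent of $t$ in the part of $f_k$ that is homogeneous of degree $j$ in $y$. Put $m_k=\max_j(o_k(j)+jp_k)$. Then
$$H_k(y)=\lim_{t\to\infty}t^{-m_k}f_k(t,t^{p_k}y)$$
is a nonzero polynomial. It has terms of degree $j$ exactly when $o_k(j)+jp_k=m_k$. The identity $f_k(t,z,R^{P^k}_t(z)_i)=0$ yields
$$H_k\big(z,K_k(z)_i\big)=0\qquad\text{for all }z\in\mathbb R^d.\tag{3.3}$$

Put $y_k=((1-p_k)c_k,\,c_{k,i})$, where $c_{k,i}$ is the $i$th coordinate of $c_k$. Since $f_{k+1}(t,y)=f_k(t,y+t^{p_k}y_k)$, we have
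$$t^{-m_k}f_{k+1}(t,t^{p_k}y)\longrightarrow H_k(y+y_k).$$
Let $\nu_k$ be the lowest degree of a term of $H_k(y+y_k)$. Then $o_{k+1}(j)+jp_k\le m_k$ for all $j$, with equality for $j=\nu_k$. Since $p_{k+1}<p_k$, it follows that
$$o_{k+1}(j)+jp_{k+1}<o_{k+1}(\nu_k)+\nu_kp_{k+1}\qquad\text{for }j>\nu_k.$$
Therefore
$$\deg H_{k+1}\le\nu_k\le\deg H_k.$$
The degrees eventually stabilize. So for all large $k$, and for all $d$ choices of $i$, the polynomial $\tilde H_k(y)=H_k(y+y_k)$ is homogeneous of degree $\nu_k$.

Take such a $k$, and suppose that $p_k\notin N_k^{-1}\mathbb Z$. If $H_k$ had terms of both degrees $\nu_k$ and $\nu_k-1$, then $p_k=o_k(\nu_k-1)-o_k(\nu_k)$ would lie in $N_k^{-1}\mathbb Z$. Thus the part of degree $\nu_k-1$ of $H_k(y)=\tilde H_k(y-y_k)$ vanishes. That part is minus the derivative of $\tilde H_k$ in the direction $y_k$. Consequently $H_k$ is invariant under translations along $y_k$.

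Choose $z$ outside a proper algebraic subset of $\mathbb R^d$ so that, for each $i$, the polynomial $u\mapsto H_k(z,u)$ is nonzero. By (3.3) and translation invariance, the continuous function
$$h\longmapsto K_k\big(z+h(1-p_k)c_k\big)_i-hc_{k,i}$$
takes its values in the finite set of roots of that polynomial. It is therefore constant. As this holds for every $i$,
$$K_k\big(z+(1-p_k)c_k\big)-K_k(z)=c_k.$$
Nonexpansiveness gives $\|c_k\|\le(1-p_k)\|c_k\|$, contrary to $c_k\ne0$. This proves Step 2.

**Step 3.** *Construction of the derived set $\Gamma^*$.*

Fix $P$ as in Step 2, write $R_t=R_t^P$, and put
$$\Gamma_t=\big\{\big(x-P(t),\;t(v-P'(t))\big):(x,v)\in\Gamma(t)\big\}.\tag{3.4}$$
Each $\Gamma_t$ is dissipative, and $(y,w)\in\Gamma_t$ if and only if $y=R_t(y-w)$.

The mappings $R_t$ are nonexpansive and $R_t(0)$ is bounded. By Lemma 2.1 they converge pointwise, and hence uniformly on bounded sets, to a semialgebraic nonexpansive mapping $R$. Define
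$$\Gamma^*=\{(y,w):y=R(y-w)\}=\{(R(z),R(z)-z):z\in\mathbb R^d\}.$$
Every point of $\Gamma^*$ is the limit of points $(R_t(z),R_t(z)-z)\in\Gamma_t$. Conversely, every limit of points of $\Gamma_t$ along a sequence $t\to\infty$ belongs to $\Gamma^*$. In particular, $\Gamma^*$ is a semialgebraic m-dissipative set.

We also need a rate: for some $\varepsilon>0$ and all large $t$,
$$|R_t(z)-R(z)|\le t^{-\varepsilon}\qquad\text{whenever }|z|\le t^{\varepsilon}.\tag{3.5}$$
For $r\geq1$, let $\tau(r)$ be the infimum of those $\tau\ge1$ such that $|R_t(z)-R(z)|\le1/r$ for all $t\ge\tau$ and $|z|\le r$. This function is finite and semialgebraic. Hence $\tau(r)<r^M$ for some positive integer $M$ and all large $r$. Taking $r=t^{1/M}$ gives (3.5) with $\varepsilon=1/M$.

**Step 4.** *If $(\zeta,w)$ is a quasi-trajectory of the constant family $\Gamma^*$, then $\{\Gamma(t)\}$ has a quasi-trajectory $(\xi,v)$ with*
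$$\xi(t)=P(t)+\zeta(\log t)+o(1).\tag{3.6}$$

Put $z(t)=\zeta(\log t)-w(\log t)$. Then $z(t)=O(\log t)$ and $R(z(t))=\zeta(\log t)$. By (3.5), the function
$$\delta(t)=R_t(z(t))-\zeta(\log t)$$
is $O(t^{-\varepsilon})$, and it belongs to $\mathcal H$. The point $(\zeta(\log t)+\delta(t),\,w(\log t)+\delta(t))$ lies in $\Gamma_t$. Therefore
$$\xi(t)=P(t)+\zeta(\log t)+\delta(t),\qquad v(t)=P'(t)+\frac{w(\log t)+\delta(t)}t$$
define a point of $\Gamma(t)$. We have $\xi(t)=O(t)$ and
$$\xi'(t)-v(t)=\frac{\zeta'(\log t)-w(\log t)}t+\delta'(t)-\frac{\delta(t)}t.$$
The first term is integrable at infinity by the substitution $s=\log t$. The second is integrable by Lemma 2.2, and the third by the bound on $\delta$. Thus (3.1) holds.

In the next two steps the family is a constant $\Gamma$. Let
$$L(\Gamma)=\{q\in\mathbb R^{2d}:\Gamma+\mathbb Rq=\Gamma\}.$$
This is a linear subspace. By (2.1),
$$\|x\|\le\|x-\lambda v\|\qquad\text{for }(x,v)\in L(\Gamma),\ \lambda>0.\tag{3.7}$$
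So $(x,v)\mapsto x-v$ is injective on $L(\Gamma)$, and $\dim L(\Gamma)\le d$.

Following the terminology of [10], we say that $\Gamma$ *has a half-line* if there is $(x_0,c)\in\Gamma$ with $(c,0)\in L(\Gamma)$. The case $c=0$ is allowed. The pair $(x_0+ct,\,c)$ is then a quasi-trajectory.

**Step 5.** *If $\Gamma$ has no half-line, then $P\ne0$ and $\dim L(\Gamma^*)>\dim L(\Gamma)$.*

Write $L=L(\Gamma)$, and put
$$L_0=\{x:(x,0)\in L\},\qquad L_1=\{v:(x,v)\in L\text{ for some }x\}.$$
Then $\dim L=\dim L_0+\dim L_1$. Also $L_0\cap L_1=\{0\}$. Indeed, if $(c,0)$ and $(x,c)$ lie in $L$, then so does $(x+\lambda c,c)$. By (3.7), $\|x+\lambda c\|\le\|x\|$ for all $\lambda>0$, so $c=0$.

First we show that the old symmetries survive in the form
$$L_0\times L_1\subset L(\Gamma^*).\tag{3.8}$$
Let $a\in L_0$ and $(x,v)\in L$. Then $(a+x/t,\,v/t)\in L$, so $\Gamma_t$ is invariant under translations along $(a+x/t,\,v)$. Letting $t\to\infty$ and using Step 3, we get $(a,v)\in L(\Gamma^*)$.

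Next we find a new symmetry. Write $P(t)=\hat c\,t+\tilde P(t)$, where $\hat c$ is the coefficient of $t$ in $P$ if that coefficient lies in $L_0$, and $\hat c=0$ otherwise. Since $\hat c\in L_0$,
$$\Gamma_t=\big\{\big(x-\tilde P(t),\;t(v-\hat c-\tilde P'(t))\big):(x,v)\in\Gamma\big\}.\tag{3.9}$$
Take any $(y,w)\in\Gamma^*$ and points $(y_t,w_t)\in\Gamma_t$ converging to it.

If $\tilde P=0$, then $(y_t,\hat c+w_t/t)\in\Gamma$. Since $\Gamma$ is closed, $(y,\hat c)\in\Gamma$, which gives a half-line. Hence $\tilde P\ne0$, and so $P\neq0$. Let $ct^p$ be the leading term of $\tilde P$. Either $p<1$, or $p=1$ and $c\notin L_0$.

Fix $h\in\mathbb R$ and put $\bar t=t+ht^{1-p}/p$. As $t\to\infty$,
$$\bar t/t\to1,\qquad \tilde P(\bar t)-\tilde P(t)\to hc,\qquad t\big(\tilde P'(\bar t)-\tilde P'(t)\big)\to(p-1)hc.$$
Because $\Gamma$ does not depend on time, (3.9) shows that $\Gamma_{\bar t}$ contains the point
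$$\Big(y_t-\big(\tilde P(\bar t)-\tilde P(t)\big),\ \ \frac{\bar t}{t}\Big[w_t-t\big(\tilde P'(\bar t)-\tilde P'(t)\big)\Big]\Big).$$
Its limit $(y,w)-h(c,(p-1)c)$ belongs to $\Gamma^*$. Therefore
$$(c,(p-1)c)\in L(\Gamma^*).$$
This vector is not in $L_0\times L_1$. For $p=1$, the reason is that $c\notin L_0$. For $p<1$, membership would give $c\in L_0\cap L_1=\{0\}$. Together with (3.8), this proves Step 5.

**Step 6.** *Every semialgebraic m-dissipative set $\Gamma$ has a quasi-trajectory $(\xi,v)$ with $\xi=\Phi+O(1)$, where $\Phi$ is an expansion of depth at most $d-\dim L(\Gamma)$.*

We use induction on $d-\dim L(\Gamma)$. If $\Gamma$ has a half-line, take $\Phi(t)=ct$. By Step 5 this is always the case when $\dim L(\Gamma)=d$.

If $\Gamma$ has no half-line, Step 5 allows us to apply the induction hypothesis to $\Gamma^*$. It gives an expansion $\Phi^*$ of depth at most $d-\dim L(\Gamma)-1$. By Step 4 we may take
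$$\Phi(t)=P(t)+\Phi^*(\log t).$$

**Step 7.** *Comparison with the iterates.*

Now let $\Gamma(t)$ be the graph of $W(t,\cdot)-I$. Apply Step 6 to $\Gamma^*$ and then use Step 4. We obtain a quasi-trajectory $(\xi,v)$ with $\xi=\Phi+O(1)$ and $\Phi$ of depth at most $d+1$.

For any quasi-trajectory and all large $n$,
$$\xi(t_n)+\theta_nv(t_n)=(1-\theta_n)\xi(t_n)+\theta_nW(t_n,\xi(t_n)).$$
Since $\theta_n\le1$,
$$\varepsilon_n:=\|\xi(t_{n+1})-\xi(t_n)-\theta_nv(t_n)\|\le\int_{t_n}^{t_{n+1}}\big(\|\xi'-v\|+\|v'\|\big)\,dt.$$
By (3.1) and Lemma 2.2, $\sum\varepsilon_n<\infty$. The errors $e_n=\|x_n-\xi(t_n)\|$ satisfy
$$e_{n+1}\le e_n+\varepsilon_n,\tag{3.10}$$
so they are bounded. This proves the main assertion.

For (a), apply Step 6 directly to the graph $\Gamma$ of $T-I$, noting that $E_T\times\{0\}\subset L(\Gamma)$. Then (3.10) gives the bound on the depth. If $T$ has a fixed point, the iterates are bounded and $\Phi=0$. Suppose it has none. If $\Gamma$ has a half-line, then $c\ne0$ and $P_0(t)=ct$. Otherwise $P_0=P\ne0$ by Step 5.

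For (b), note that $x=J(t,z)$ satisfies $(1+t)x=z+tW(t,x)$. Hence $J(t,\cdot)$ is $(1+b)^{-1}$-Lipschitz for large $t$, and so is $R$. Let $\bar x$ be the fixed point of $R$. Then $(\bar x,0)\in\Gamma^*$ is a constant quasi-trajectory, and Step 4 gives $\xi(t)=P(t)+\bar x+o(1)$. Inequality (3.10) improves to
$$e_{n+1}\le(1-b\theta_n/t_n)e_n+\varepsilon_n.$$
Since $\theta_n/t_n\ge\log(t_{n+1}/t_n)$, Lemma 2.4 gives $e_n\to0$. This completes the proof. ∎

**Remark.** In the Euclidean norm, a semialgebraic nonexpansive self-mapping $T$ of a nonempty closed convex set $C$ extends to $\mathbb R^d$ as $T\Pi_C$, with the same fixed points. So Theorem 3.1(a) applies to the mapping $G$ of (1.1), to cyclic projections, and to Douglas–Rachford operators, whenever the data are semialgebraic. If there is no fixed point, then $x_n/t_n^{\,p}\to c$ for some rational $p\in(0,1]$ and some $c\ne0$. Neither depends on the starting point or on the steps.

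We now return to the relaxed extragradient method.

**Theorem 3.2.** *In (1.2), let $H=\mathbb R^d$ be Euclidean, let $\rho\in[0,1)$, and let $C,A_i,B_j,S,Q$ be semialgebraic. Suppose that $\alpha_n,\beta_n,\gamma_n,\eta_n^i$ are the values at $t=n$ of semialgebraic functions $\alpha,\beta,\gamma,\eta^i:[1,\infty)\to[0,1]$ such that*

(i) *$\sum_i\eta^i(t)=1$ and $\gamma(t)\ge\kappa$ for all $t$;*

(ii) *$\sum_n\alpha_n=\infty$ and $\limsup_n\beta_n<1$.*

*Then there are a Puiseux polynomial $P$ and a point $\bar x\in\mathbb R^d$, both independent of $x_1$, such that*
$$x_n-P(n)\longrightarrow\bar x.$$
*If $\Omega\neq\emptyset$, then $P=0$.*

*Proof.* The mappings $I-\lambda_iA_i$ and $G$ are nonexpansive (see [7]). So is $S_\gamma=\gamma I+(1-\gamma)S$ for $\kappa\le\gamma\le1$, because
$$|S_\gamma x-S_\gamma y|^2\le|x-y|^2-(1-\gamma)(\gamma-\kappa)|(I-S)x-(I-S)y|^2.$$
For $x\in C$, put
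$$W(t,x)=\beta x+(1-\beta)S_\gamma\Big(\alpha Qx+(1-\alpha)\sum_i\eta^i\,\Pi_C(I-\lambda_iA_i)Gx\Big),$$
with the parameters evaluated at $t$. Extend this by $W(t,x)=W(t,\Pi_Cx)$. Then $W$ is semialgebraic, $W(t,0)$ is bounded, and (1.2) is (1.4) with $\theta_n=1$.

The Lipschitz constant of $W(t,\cdot)$ is at most $1-(1-\beta)(1-\rho)\alpha$. By (ii) and Lemma 2.1(ii), this is at most $1-b/t$ for some $b>0$ and all large $t$. Theorem 3.1(b) applies.

If $x^*\in\Omega$, then $|W(n,x^*)-x^*|\le(1-\beta_n)\alpha_n|Qx^*-x^*|$. Induction gives
$$|x_n-x^*|\le\max\{|x_1-x^*|,\ |Qx^*-x^*|/(1-\rho)\},$$
so $P=0$. ∎

Next, consider a zero-sum stochastic game with $d$ states, finite action sets, stage payoffs $g$ and transition probabilities $q$. Its total values satisfy $V_0=0$ and $V_{n+1}=\Psi V_n$ (see [16, 2]), where
$$(\Psi x)_s=\operatorname{val}\Big[g(s,i,j)+\sum_{s'}q(s'\mid s,i,j)\,x_{s'}\Big]_{i,j}$$
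and $\operatorname{val}$ denotes the value of a matrix game in mixed strategies.

**Theorem 3.3.** *For every such game there is an expansion $\Phi$ of depth at most $d-1$ such that $V_n=\Phi(n)+O(1)$.*

*Proof.* The mapping $\Psi$ is semialgebraic and nonexpansive for the maximum norm, and $(1,\dots,1)\in E_\Psi$. Apply Theorem 3.1(a) with $\theta_n=1$. Since $\Phi'$ is bounded at infinity, a shift of the index changes $\Phi(n)$ by $O(1)$. ∎

Outside the semialgebraic class the form (1.3) can fail. For instance, $Tx=x+1/\log x$ is nonexpansive on $[e,\infty)$, and $T^nx\sim n/\log n$. Convergence of the direction survives in every o-minimal structure. The proof refines the bounded variation argument of [13, 4] by letting the regularization curve set its own time scale. For gradient descent on convex losses of linear predictors, a related comparison with the regularization path appears in [9].

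**Theorem 3.4.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex. Let $T:C\to C$ be nonexpansive for some norm, definable in an o-minimal structure, and without fixed points. Then there is a unit vector $e$ such that every sequence*
$$x_{n+1}=(1-\theta_n)x_n+\theta_nTx_n,\qquad x_1\in C,\quad\theta_n\in(0,1],\quad\sum\theta_n=\infty,$$
*satisfies $|x_n|\to\infty$ and $x_n/|x_n|\to e$.*

*Proof.* After a translation we may assume $0\in C$. For $s>0$, let $u(s)\in C$ be the fixed point of the contraction $\frac{s}{1+s}T$. The curve $u$ is definable, and $Tu(s)-u(s)=u(s)/s$. Since $T$ has no fixed point, $|u(s)|\to\infty$ as $s\to\infty$.

For large $s$ the function $|u(s)|$ is continuous and strictly increasing. We may therefore use $r=|u(s)|$ as a parameter, and write $s=s(r)$ and $u=r\,e(r)$ for $r\ge r_1$. Choose $r_1$ so large that the coordinates of $e(r)$ are monotone. Then $e(r)$ has bounded variation and tends to a unit vector $e$.

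Define
$$r_{n+1}=r_n\big(1+\theta_n/s(r_n)\big),\qquad u_n=r_ne(r_n).$$
We have $r_n\to\infty$, since otherwise $r_n/s(r_n)$ would be bounded away from zero while $\sum\theta_n=\infty$. Moreover,
$$(1-\theta_n)u_n+\theta_nTu_n=r_{n+1}e(r_n).$$
Consequently
$$\|x_{n+1}-u_{n+1}\|\le\|x_n-u_n\|+r_{n+1}\|e(r_{n+1})-e(r_n)\|.$$
Since $\sum\|e(r_{n+1})-e(r_n)\|<\infty$, Kronecker's lemma gives $\|x_n-u_n\|=o(r_n)$. Hence $x_n/r_n\to e$. ∎

## 4. EXAMPLES

We show that the iterated logarithms and the bounded remainder are necessary. We use repeatedly that
$$\sum_{n_0\le j<n}\frac1{\ell_0(j)\ell_1(j)\cdots\ell_{k-1}(j)}\sim\ell_k(n),\qquad k\ge1.\tag{4.1}$$

**Example 4.1** (the depth). Write $x=(x^1,\dots,x^d)$, and put $\pi_0=1$ and $\pi_k=x^1\cdots x^k$. Define
$$F_k(x)=\frac1{\pi_{k-1}}+\frac M{\pi_k},\qquad k=1,\dots,d.$$
If all coordinates are at least $M$, then $F_k\le2/\pi_{k-1}$.

(a) *Depth $d$ occurs for the $\ell^1$ norm.* Let $M=4$, $C=[4,\infty)^d$ and
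$$Tx=x+F(x)+(1/\pi_d,0,\dots,0).$$
In column $j$ of the Jacobian, the diagonal entry lies in $[0,\,1-4/(x^j\pi_j)]$. The absolute values of the other entries sum to at most
$$\frac1{x^j\pi_j}\Big(1+2\sum_{i\ge0}4^{-i}\Big)<\frac4{x^j\pi_j}.$$
So $T$ is nonexpansive for the $\ell^1$ norm. It extends to $\mathbb R^d$ by first replacing each coordinate $x^j$ with $\max\{x^j,4\}$.

Along a Picard orbit in $C$ we have $x_n^1=n+O(\log n)$. Induction on $k$ and (4.1) give $x_n^k\sim\ell_{k-1}(n)$. Summing the increments of the first coordinate, we obtain
$$x_n^1=n+4\log n+(1+o(1))\,\ell_d(n).$$
Thus the bound in Theorem 3.1(a) is attained.

Now take $W(t,\cdot)=(1-1/t)I+T/t$ and $\theta_n=1$. This is the Mann iteration of $T$ with steps $1/n$, whose partial sums are $\log n+O(1)$. Its expansion therefore has depth $d+1$.

(b) *Depth at least $d-1$ occurs for the Euclidean norm.* Let $M=6d$, $T=I+F$ and
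$$C=\{x:\ x^d\ge M,\ \ x^{k-1}\ge(x^k)^2\text{ for }2\le k\le d\}.$$
The set $C$ is closed and convex. It is invariant under $T$, because for $k\ge2$
$$2x^kF_k+F_k^2\le3x^kF_k\le6F_{k-1}x^k/x^{k-1}\le F_{k-1}.$$

Let $\Lambda$ be the diagonal matrix with entries $(x^k\pi_k)^{-1/2}\le1/M$. Then $-DF=\Lambda(MI+E)\Lambda$, where $E$ is strictly lower triangular. The entries of $E$ lie in $[0,2]$, since $\pi_{j-1}(x^k)^2\le\pi_{k-1}$ for $j<k$. So $E$ has operator norm at most $2d=M/3$, and
$$|h+DF\,h|^2\le|h|^2-\Big(\frac{4M}3-\frac{16}9\Big)|\Lambda h|^2\le|h|^2.$$
Thus $T$ is nonexpansive. As in (a), $x_n^d\sim\ell_{d-1}(n)$.

**Example 4.2** (iterated logarithms in finite games). Take the states $\pm1,\dots,\pm m$. State $1$ is absorbing with payoff $1$. In state $k\ge2$, the maximizer chooses $i$ and the minimizer chooses $j$, both in $\{1,\dots,k\}$:

- if $i=j$, the payoff is $1$ and the state is unchanged;
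- if $i=j+1$, the payoff is $0$ and the state becomes $-j$;
- otherwise the payoff is $0$ and the state is unchanged.

State $-k$ is the mirror image of state $k$: the players exchange roles, and the payoffs and the labels of the states change sign.

Put $u_k(n)=V_n(k)$. By symmetry $V_n(-k)=-u_k(n)$, and $u_1(n)=n$. For $k\ge2$, the increment $u_k(n+1)-u_k(n)$ is the value of a $k\times k$ matrix $N$. Its diagonal entries are $1$, its subdiagonal entries are $N_{j+1,j}=-(u_j(n)+u_k(n))$, and its other entries vanish.

As long as the $u_j(n)$ are nonnegative, so are the entries of $N^{-1}$. The normalized row and column sums of $N^{-1}$ are then equalizing strategies. The value is therefore the reciprocal of the sum of all entries of $N^{-1}$. By induction on $n$,
$$u_k(n+1)-u_k(n)=\Big(\sum_{1\le j\le i\le k}\ \prod_{l=j}^{i-1}\big(u_l(n)+u_k(n)\big)\Big)^{-1}>0.$$

Suppose that $u_l(n)\sim\ell_{l-1}(n)$ for all $l<k$. The increment is at most $1/\prod_{l<k}u_l(n)$. By (4.1), $u_k=O(\ell_{k-1})$, and so $u_k=o(u_l)$ for $l<k$. The sum in the display is then asymptotic to $\prod_{l<k}u_l(n)$. Another use of (4.1) gives
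$$V_n(k)\sim\ell_{k-1}(n),\qquad k=1,\dots,m.$$
In particular, a game with six states has a total value asymptotic to $\log\log n$.

**Example 4.3** (the remainder need not converge). Identify Euclidean $\mathbb R^3$ with $\mathbb R\times\mathbb C$. On $C=[2,\infty)\times\{|y|\le1\}$, define
$$T(u,y)=\big(u+1+3/u,\ \omega(u)y\big),\qquad\omega(u)=1+\mathrm i/u-1/u^2.$$
Put $a=1-3/u^2$. The Jacobian has norm at most $1$ provided that $|\omega'|^2\le(1-a^2)(1-|\omega|^2)$. For $u\ge2$ this follows from
$$|\omega'|^2\le2/u^4,\qquad1-a^2\ge3/u^2,\qquad1-|\omega|^2\ge3/(4u^2).$$
So $T$ is a nonexpansive self-mapping of $C$, and $(I+T)/2$ is firmly nonexpansive.

The iterates of $(I+T)/2$ satisfy $u_n=n/2+O(\log n)$ and
$$y_{n+1}=\Big(1+\frac{\mathrm i}{2u_n}-\frac1{2u_n^2}\Big)y_n.$$
If $y_1\ne0$, then $|y_n|$ tends to a positive limit. The argument of $y_n$ is $\log n+O(1)$, with increments tending to zero. Hence $\{y_n\}$ accumulates on a whole circle, while the corresponding component of $\Phi$ is zero.

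Thus averaging alone does not make the remainder in Theorem 3.1 converge. The viscosity term in Theorem 3.2 does.
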